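# The weakest constraint qualification for reducing a convex composite function to the finite valued case

Claude

*Autonomous unpublished manuscript*

Burke and Poliquin (1992) proved that, under the basic constraint qualification, a local minimizer of $\varphi+h\circ F$ survives when the convex function $h$ is replaced by its inf-convolution with a large multiple of the norm. We determine how far their hypothesis can be relaxed. Given a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^m$ and a closed convex set $C$, we find a necessary and sufficient condition for the conclusion to hold for all locally Lipschitz $\varphi$ and all lower semicontinuous convex $h$ whose domain has closure $C$. The condition lies strictly between metric subregularity and metric regularity. For $C^1$ maps it is the basic constraint qualification after deletion of redundant equations. We also show that subregularity alone suffices for a given $h$ exactly when $h$ is Lipschitz relative to its domain near the reference point.

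*AMS Subject Classifications:* 90C30, 90C46, 49J52, 49J53.

*Key words:* Convex composite functions, constraint qualification, exact penalization, metric subregularity.

## 1. Introduction

Consider the problem

$$\text{minimize}\quad f(x):=\varphi(x)+h(F(x))\quad\text{over } x\in\mathbb R^n, \tag{1.1}$$

where $\varphi:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz and $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex. For $\alpha>0$ put

$$h_\alpha(z):=\inf_u\{h(u)+\alpha^{-1}\|z-u\|\},\qquad f_\alpha:=\varphi+h_\alpha\circ F.$$

Let $\bar x$ be a local minimizer with $f(\bar x)$ finite. The *basic constraint qualification* requires that no nonzero normal $v$ to $\operatorname{dom}h$ at $F(\bar x)$ satisfy $0\in v^{\mathrm T}\partial F(\bar x)$, where $\partial F$ is Clarke's generalized Jacobian. Under this hypothesis, the reduction theorem of Burke and Poliquin [4, Theorem 3.1] states that, for all small $\alpha$, the point $\bar x$ is a local minimizer of $f_\alpha$ and $f_\alpha(\bar x)=f(\bar x)$. (In their format, $\varphi$ is one more component of $F$.) Their second-order necessary conditions rest on this theorem.

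Later work has used weaker hypotheses. For a single problem, exact penalization is equivalent to calmness [3]. Ioffe and Outrata [8] base the chain rule on metric subregularity of a system involving $\operatorname{epi}h$. Both conditions depend on the function being minimized. Mohammadi, Mordukhovich and Sarabi [10] and Mohammadi and Sarabi [11] need only subregularity of the constraint $F(x)\in\operatorname{dom}h$, but they assume that $h$ is locally Lipschitz relative to its domain. Some such assumption is needed.

**Example.** Let $F(x):=(x,0)$ and $\varphi(x):=-x$ for $x\in\mathbb R$, and let

$$h(z):=\begin{cases}(|z_1|-\sqrt{-z_2})_+,& z_2\le0,\\ +\infty,& z_2>0,\end{cases} \tag{1.2}$$

where $t_+:=\max\{t,0\}$. Every point is feasible, $0\in\partial h(0)$, and the origin minimizes $f(x)=|x|-x$. However, $f_\alpha(x)\le\alpha^{-1}x^2-x$, so the reduction fails.

We ask what is the weakest condition on $F$, $\bar x$ and the set $C=\overline{\operatorname{dom}h}$ under which the reduction holds for all $h$ and $\varphi$. This is the sense in which Gould and Tolle [7] identified the weakest qualification for the Kuhn–Tucker theorem. In convex analysis, Ernst and Théra [6] proved a necessity result of a similar kind for the interiority condition in the sum rule. Neither result concerns nonlinear compositions or exact penalization.

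The answer, Theorem 2.1, consists of three independent conditions and is stated in Section 2. Section 3 proves that they are sufficient and gives a bound for $\alpha^{-1}$. Section 4 constructs a counterexample for every system that violates one of them. Section 5 treats $C^1$ maps. It shows in particular that, when $C$ has interior points, the hypothesis of [4] cannot be weakened at all, either for the reduction or for the existence of multipliers. Section 6 compares the result with the hypotheses of [8] and [10, 11].

We normalize so that $\bar x=0$, $F(0)=0$ and $\varphi(0)=h(0)=0$. Since the reduction property does not depend on the choice of norm, all norms are Euclidean. The closed unit ball is $\mathbb B$, and $\psi(\cdot\mid C)$ is the indicator function of $C$. Clarke's subdifferential and directional derivative [5] are written $\partial\varphi$ and $\varphi^\circ$. Throughout, $C$ is closed and convex with $0\in C$, and

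- $X:=F^{-1}(C)$, and $\Lambda\ge1$ is a Lipschitz constant for $F$ on $\mathbb B$;
- $L$ is the linear span of $C$, and $T$ and $N$ are the tangent and normal cones to $C$ at $0$;
- $V:=\{v\in N\cap L:\|v\|=1\}$, a compact set which is empty exactly when $0\in\operatorname{ri}C$.

We have $\operatorname{ri}T=\bigcup_{t>0}t\operatorname{ri}C$ [12, Section 6]. When $V\ne\emptyset$, put

$$\rho(z):=\min\{-\langle v,z\rangle:v\in V\}.$$

This function is concave, continuous, positively homogeneous, and nonnegative on $C$. A vector $w\in L$ lies in $\operatorname{ri}T$ if and only if $\rho(w)>0$.

## 2. The constraint qualification

**Definition 2.1.** Let $\mathcal H$ be the class of lower semicontinuous convex functions $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ with $h(0)=0$ and $\overline{\operatorname{dom}h}=C$. Let $h\in\mathcal H$, and let $\varphi$ be locally Lipschitz with $\varphi(0)=0$. The pair $(\varphi,h)$ is *admissible* if $f\ge0$ near $0$. It is *reducible* if $f_\alpha\ge0$ near $0$ for some $\alpha>0$.

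Since $h_\alpha\le h$ and $h_\alpha$ increases as $\alpha$ decreases, reducibility is precisely the conclusion of the reduction theorem.

For $v\in\mathbb R^m$ and $x\in X$, let $s(v,x)$ be the infimum of the numbers $\sigma\ge0$ such that $x$ is a local minimizer on $X$ of

$$\langle v,F(\cdot)\rangle+\sigma\|\cdot-x\|.$$

This is the strong slope of $\langle v,F\rangle$ on $X$; see [1]. It is positively homogeneous in $v$, and $\Lambda$-Lipschitz in $v$ when $\|x\|<1$.

**Definition 2.2.** We consider the following conditions on $F$ and $C$.

**(Q1)** There is $\kappa>0$ such that $\operatorname{dist}(x\mid X)\le\kappa\operatorname{dist}(F(x)\mid C)$ for all $x$ near $0$.

**(Q2)** There is $\varepsilon>0$ such that $s(v,x)\ge\varepsilon$ whenever

$$v\in V,\quad x\in X,\quad\|x\|<\varepsilon,\quad\langle v,F(x)\rangle>-\varepsilon\|F(x)\|.$$

**(Q3)** There are $x_i\in X$ and $t_i\downarrow0$ such that $x_i/t_i$ converges and $F(x_i)/t_i$ converges to a point of $\operatorname{ri}T$.

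**Remarks.** (1) Condition (Q1) is metric subregularity. If $V=\emptyset$, the other two conditions hold trivially.

(2) Condition (Q2) concerns feasible points whose images are nonzero and make a small angle with a supporting hyperplane of $C$ at $0$. From such points, the image must be able to move inward at a uniform rate. The sign test is reminiscent of pseudonormality [2], which, however, examines infeasible points.

**Theorem 2.1.** *Let $F$ be locally Lipschitz.*

(1) *Every admissible pair with $\partial h(0)\ne\emptyset$ is reducible if and only if* (Q1) *and* (Q2) *hold.*

(2) *Every admissible pair is reducible if and only if* (Q1), (Q2) *and* (Q3) *hold.*

*In either part, if the conditions fail, there is a counterexample in which $\varphi$ is $C^1$ with $\nabla\varphi(0)=0$, $\operatorname{dom}h=C$, and $h$ is continuous on $C$.*

The proof occupies Sections 3 and 4. We first compare the conditions with *metric regularity*, which means that for some $\kappa>0$ and all $x,y$ near $0$,

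$$\operatorname{dist}(x\mid F^{-1}(C+y))\le\kappa\operatorname{dist}(F(x)-y\mid C). \tag{2.1}$$

**Proposition 2.1.** *Metric regularity implies* (Q1)–(Q3).

**Proof.** Taking $y=0$ gives (Q1). Assume $V\neq\emptyset$ and fix $p\in\operatorname{ri}C$. For $x\in X$ near $0$ and small $t>0$, apply (2.1) with $y=F(x)+tp$. We obtain $x'$ and $u\in C$ with

$$\|x'-x\|\le\kappa t\|p\|,\qquad F(x')=F(x)+tp+u.$$

Here $\|u\|\le bt$ with $b:=(1+\Lambda\kappa)\|p\|$, and

$$\langle v,F(x')-F(x)\rangle\le-t\rho(p)\quad\text{for all }v\in V. \tag{2.2}$$

We claim that $x'\in X$ when $x$ and $t$ are small. Otherwise, along a sequence $(x,t)\to0$, let $e$ be the unit vector pointing to $F(x')$ from its projection on $C$. Then $e\in L$, and a subsequence of these normals converges to some $v\in V$. Since $F(x)\in C$,

$$0<t^{-1}\langle e,F(x')-F(x)\rangle\le\langle e,p\rangle+b\|e-v\|.$$

The right side tends to $\langle v,p\rangle<0$, which proves the claim.

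Now (2.2) gives $s(v,x)\ge\rho(p)/(\kappa\|p\|)$ for all $v\in V$ and all $x\in X$ near $0$, and hence (Q2). With $x=0$ it gives $\rho(F(x')/t)\ge\rho(p)$, and (Q3) follows on passing to a subsequence. □

**Examples.** (1) Let $C=\mathbb R\times\mathbb R_-$, so that $V=\{(0,1)\}$, and define on $\mathbb R^2$

$$F(x):=\big((x_1)_+,\ \max\{x_2,-(x_1)_+\}\big).$$

Then $X=\{x_2\le0\}$ and (Q1) holds with $\kappa=1$. At a feasible point, either $x_2>-(x_1)_+$ and the slope of $F_2$ is $1$, or $F_2(x)=-\|F(x)\|/\sqrt2$. Thus (Q2) holds with $\varepsilon=\frac12$. The points $(t,-t)$ give (Q3). Metric regularity fails, as one sees from $x=(-t,-t)$ and $y=(0,-t^2)$.

(2) Replace the first component of this map by $x_1$. Conditions (Q1) and (Q3) are unaffected, but (Q2) fails at the points $(-t,-t)$. The function (1.2) and $\varphi(x)=\min\{x_1,0\}$ form an admissible pair which is not reducible.

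(3) For $n=m=1$, the system $F(x)=-x^2$, $C=\mathbb R_-$ violates only (Q3). The system $F(x)=x^2$, $C=\{0\}$ violates only (Q1).

## 3. The reduction theorem

Three lemmas prepare the proof of sufficiency. The first is the usual way of using an error bound to pass to a feasible point.

**Lemma 3.1.** *Suppose that the inequality in* (Q1) *holds on $\delta\mathbb B$, where $\delta\le\frac12$. Let $h\in\mathcal H$, $k,K>0$ and $\alpha^{-1}\ge k+\kappa(k\Lambda+K)$. If $x\in\delta\mathbb B$ and $\hat x$ is a point of $X$ nearest to $x$, then $\|\hat x\|\le2\|x\|$ and*

$$h_{1/k}(F(\hat x))+K\|\hat x-x\|\le h_\alpha(F(x)).$$

**Proof.** The first assertion holds because $0\in X$. For $u\in\operatorname{dom}h$ we have $\|\hat x-x\|\le\kappa\|F(x)-u\|$. Hence

$$h(u)+k\|F(\hat x)-u\|+K\|\hat x-x\|\le h(u)+\alpha^{-1}\|F(x)-u\|.$$

Take the infimum over $u$. □

The function $h_{1/k}$ may still be smaller than $h$ at $F(\hat x)$. The next lemma removes this gap. As in [4, Lemmas 3.2 and 3.3], we use the facts that a gap forces large subgradients and that large subgradients are nearly normal to $C$.

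**Lemma 3.2.** *Assume* (Q1) *and* (Q2). *There are $c,\delta>0$ and a nonempty finite set $D\subset\operatorname{ri}C$ with the following property. Let $h\in\mathcal H$ be nonnegative, let $K>0$, and let $\alpha^{-1}\ge c(K+\max_Dh)$. Then for every $x\in\delta\mathbb B$ there is $x'\in X$ with $\|x'\|\le4\|x\|<1$ and*

$$h(F(x'))+K\|x'-x\|\le h_\alpha(F(x)). \tag{3.1}$$

**Proof.** We may take $\varepsilon\le1$ in (Q2). The set

$$E:=\{e\in L:\|e\|=1,\ \|e-v\|\ge\varepsilon/(2\Lambda)\text{ for all }v\in V\}$$

is compact and disjoint from $N$. Each $e\in E$ therefore has positive inner product with some point of $\operatorname{ri}C$. By compactness, there are a nonempty finite set $D\subset\operatorname{ri}C$ and $\eta>0$ such that

$$\max_{u\in D}\langle e,u\rangle>2\eta\quad\text{for all }e\in E. \tag{3.2}$$

Choose $\delta>0$ so that (Q1) holds on $\delta\mathbb B$ and $4\delta<\min\{\varepsilon,\eta/\Lambda\}$.

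Given $h$ and $K$, note that $D\subset\operatorname{ri}C\subset\operatorname{dom}h$, and put

$$k:=5K/\varepsilon+\eta^{-1}\max_Dh.$$

We can choose $c$, independently of $h$ and $K$, so that $c(K+\max_Dh)\ge k+\kappa(k\Lambda+K)$.

Let $g$ be the restriction of $h_{1/k}$ to $L$. It is convex and $k$-Lipschitz, with $0\le g\le h$. Subgradients and gradients below are taken in $L$. The set

$$U:=\{z\in L:g(z)<h(z)\}$$

is open in $L$ and does not contain $0$. If $z\in U$, the infimum defining $g(z)$ is attained at some $u\ne z$. Every $y\in\partial g(z)$ then satisfies

$$\langle y,z-u\rangle\ge g(z)-g(u)\ge g(z)-h(u)=k\|z-u\|.$$

Thus all subgradients of $g$ on $U$ have norm $k$.

Let $x\in\delta\mathbb B$, take $\hat x$ as in Lemma 3.1, and let $x'$ minimize the coercive function

$$\Phi:=g\circ F+K\|\cdot-\hat x\|$$

over $X$. From $\Phi(x')\le\Phi(0)$ we get $\|x'-\hat x\|\le\|\hat x\|$, so that $\|x'\|\le4\|x\|$. From $\Phi(x')\le\Phi(\hat x)$ and Lemma 3.1 we get (3.1) with $g$ in place of $h$ on the left. It remains to show that $F(x')\notin U$.

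Suppose that $F(x')\in U$. For $\tau>0$ consider the Moreau envelope

$$g^\tau(z):=\min_{u\in L}\{g(u)+\|u-z\|^2/(2\tau)\}.$$

It is nonnegative, convex and $C^1$ on $L$ [13, Theorem 2.26], and $g-\tau k^2/2\le g^\tau\le g$. Its gradient at $z$ is a subgradient of $g$ at the minimizing point $u$, and $\|u-z\|\le\tau k$. Let $x_\tau$ minimize

$$g^\tau\circ F+K\|\cdot-\hat x\|+K\|\cdot-x'\| \tag{3.3}$$

over $X$. Since $x'$ minimizes $\Phi$, we have $K\|x_\tau-x'\|\le\tau k^2/2$.

Put $z:=F(x_\tau)$ and $e:=k^{-1}\nabla g^\tau(z)$. For small $\tau$, the openness of $U$ gives $z\ne0$ and $\|e\|=1$. We may also assume $\|x_\tau\|<\varepsilon$ and $\|z\|\le\eta$. Expanding $g^\tau$ to first order in (3.3), and using that $F$ is Lipschitz, we obtain

$$s(e,x_\tau)\le2K/k\le\tfrac25\varepsilon.$$

By convexity,

$$k\langle e,u-z\rangle\le g^\tau(u)-g^\tau(z)\le h(u)\quad\text{for all }u\in L.$$

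For $u=0$ this gives $\langle e,z\rangle\ge0$. For $u\in D$ it gives $\langle e,u\rangle\le2\eta$, so $e\notin E$ by (3.2). Hence some $v\in V$ satisfies $\|e-v\|<\varepsilon/(2\Lambda)$. But then

$$\langle v,z\rangle>-\varepsilon\|z\|\quad\text{and}\quad s(v,x_\tau)\le\tfrac25\varepsilon+\tfrac12\varepsilon<\varepsilon,$$

contrary to (Q2). □

**Lemma 3.3.** *Let $(\varphi,h)$ be admissible. Suppose that $x_i\in X$, $t_i\downarrow0$, $x_i/t_i\to d$ and $w_i:=F(x_i)/t_i\to w\in\operatorname{ri}T$. Then $h'(0;w)\ge-\varphi^\circ(0;d)$ and $\partial h(0)\ne\emptyset$.*

**Proof.** For all small $t>0$ we have $tw\in\operatorname{ri}C$, where $h$ is continuous relative to $L$. For such $t$ and large $i$, convexity gives

$$h(tw_i)/t\ge h(t_iw_i)/t_i\ge-\varphi(x_i)/t_i.$$

Let $i\to\infty$ and then $t\downarrow0$ to obtain the inequality. If $\partial h(0)$ were empty, $h'(0;\cdot)$ would equal $-\infty$ on $\operatorname{ri}C$ [12, Theorem 23.3], and hence at $w$. □

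**Theorem 3.1.** *Assume* (Q1) *and* (Q2). *There are $c',\delta>0$ and a finite set $D\subset\operatorname{ri}C$, depending only on $F$ and $C$, with the following property. Let $(\varphi,h)$ be admissible and let $\bar y\in\partial h(0)$. Suppose that $f\ge0$ on $r\mathbb B$, where $0<r\le1$, and that $\varphi$ has Lipschitz constant $\ell>0$ there. Then $f_\alpha\ge0$ on $\min\{\delta,r/4\}\mathbb B$ whenever*

$$\alpha^{-1}\ge c'\big(\ell+\|\bar y\|+\max_D|h|\big).$$

*If* (Q3) *also holds, then $\partial h(0)\neq\emptyset$ for every admissible pair.*

**Proof.** Put $\tilde h:=h-\langle\bar y,\cdot\rangle\ge0$ and $\tilde\varphi:=\varphi+\langle\bar y,F\rangle$. Let $K:=\ell+\Lambda\|\bar y\|$ and $\beta^{-1}:=c(K+\max_D\tilde h)$. For $\|x\|\le\min\{\delta,r/4\}$, Lemma 3.2 supplies $x'\in r\mathbb B$ with

$$\tilde\varphi(x)+\tilde h_\beta(F(x))\ge\tilde\varphi(x')+\tilde h(F(x'))=f(x')\ge0.$$

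If $\alpha^{-1}\ge\beta^{-1}+\|\bar y\|$, then $h_\alpha\ge\tilde h_\beta+\langle\bar y,\cdot\rangle$, and so $f_\alpha(x)\ge0$. A suitable $c'$ ensures this inequality for $\alpha^{-1}$. The last assertion is Lemma 3.3. □

This proves sufficiency in both parts of Theorem 2.1.

## 4. Necessity of the three conditions

**Lemma 4.1.** *Let $\|x_{i+1}\|\le\|x_i\|/2$, $0<r_i\le\|x_i\|/4$, $\gamma_i>0$ and $\gamma_i/r_i\to0$. There is a $C^1$ function $\varphi$ which vanishes outside the balls $B_i:=x_i+r_i\mathbb B$ and satisfies*

$$\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\min_{B_i}\varphi=\varphi(x_i)=-\gamma_i.$$

**Proof.** Let $\chi:\mathbb R^n\to[0,1]$ be smooth and supported in $\mathbb B$, with $\chi(0)=1$. Put $\varphi(x):=-\sum_i\gamma_i\chi((x-x_i)/r_i)$. The balls are disjoint and miss $0$. The terms and their gradients tend uniformly to zero, so both series converge uniformly. □

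The first construction is the familiar link between exact penalties and error bounds.

**Proposition 4.1.** *If* (Q1) *fails, there is a $C^1$ function $\varphi$ with $\nabla\varphi(0)=0$ such that $(\varphi,\psi(\cdot\mid C))$ is admissible and not reducible.*

**Proof.** Choose $x_i$ with $\|x_{i+1}\|\le\|x_i\|/2$ and

$$d_i:=\operatorname{dist}(x_i\mid X)>i^2\operatorname{dist}(F(x_i)\mid C).$$

Apply Lemma 4.1 with $r_i=d_i/4$ and $\gamma_i=d_i/i$. Then $\varphi=0$ on $X$, while $f_\alpha(x_i)\le-d_i/i+\alpha^{-1}d_i/i^2<0$ for large $i$. □

For (Q2) we build $h$ from affine functions which are increasingly steep, but whose positive parts on $C$ are increasingly small.

**Proposition 4.2.** *If* (Q2) *fails, there is an admissible pair which is not reducible, in which $\varphi$ is $C^1$ with $\nabla\varphi(0)=0$, and $h$ is finite, nonnegative and continuous on $C$.*

**Proof.** There are $\varepsilon_i\downarrow0$, $v_i\in V$ and $x_i\in X$ such that, with $z_i:=F(x_i)$,

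$$\|x_i\|<\varepsilon_i\le\tfrac12,\qquad s(v_i,x_i)<\varepsilon_i,\qquad\langle v_i,z_i\rangle>-\varepsilon_i\|z_i\|.$$

In particular $z_i\ne0$ and $x_i\ne0$. The vectors $e_i:=v_i+\varepsilon_iz_i/\|z_i\|$ satisfy

$$\langle e_i,z_i\rangle>0,\qquad s(e_i,x_i)<2\Lambda\varepsilon_i,\qquad\langle e_i,z\rangle\le\varepsilon_i\|z\|\ \text{ for }z\in C.$$

Choose $r_i\in(0,\|x_i\|/4]$ so small that $\sigma_i:=4\Lambda\varepsilon_ir_i<\langle e_i,z_i\rangle$ and

$$\langle e_i,F(x)-z_i\rangle\ge-\sigma_i/2\quad\text{for }x\in X\cap B_i,$$

where $B_i:=x_i+r_i\mathbb B$. Define

$$a_i(z):=\varepsilon_i^{-1/2}\big(\langle e_i,z-z_i\rangle+\sigma_i\big),\qquad\gamma_i:=\tfrac12\varepsilon_i^{-1/2}\sigma_i.$$

Then $\gamma_i/r_i=2\Lambda\sqrt{\varepsilon_i}\to0$, and

$$a_i(0)<0,\qquad a_i(z)\le\sqrt{\varepsilon_i}\,\|z\|\quad\text{for }z\in C, \tag{4.1}$$

$$a_i(F(x))\ge\gamma_i\quad\text{for }x\in X\cap B_i. \tag{4.2}$$

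Fix $p\in\operatorname{ri}C$. For large $i$ we have $\langle e_i,p-z_i\rangle\le-\rho(p)/2$, and the point

$$u_i:=z_i+\frac{2\sigma_i}{\rho(p)}(p-z_i)$$

lies in $C\cap\mathbb B$. These points satisfy

$$u_i\to0,\qquad a_i(u_i)\le0,\qquad\|u_i-z_i\|=O(\sigma_i)=o(\gamma_i). \tag{4.3}$$

Since $a_i(0)<0$, while $u_j$, $x_j$ and $\varepsilon_j$ tend to zero, we can pass to a subsequence for which

$$a_i(u_j)<0,\qquad\sqrt{\varepsilon_j}\le\gamma_i/2,\qquad\|x_j\|\le\|x_i\|/2\qquad\text{whenever }i<j. \tag{4.4}$$

Take $\varphi$ from Lemma 4.1 and put

$$h:=\sup\{0,a_1,a_2,\dots\}+\psi(\cdot\mid C).$$

This function is lower semicontinuous, convex and nonnegative, with $h(0)=0$. By (4.1), the finite maxima converge to $h$ uniformly on bounded subsets of $C$, so $h$ is finite and continuous on $C$. By (4.2), $f\ge0$ everywhere.

We have $a_j(u_i)\le0$ for $j\le i$ by (4.3) and (4.4). For $j>i$, (4.1) and (4.4) give $a_j(u_i)\le\gamma_i/2$. Hence $h(u_i)\le\gamma_i/2$. For each fixed $\alpha$ and all large $i$,

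$$f_\alpha(x_i)\le-\gamma_i+h(u_i)+\alpha^{-1}\|u_i-z_i\|\le-\gamma_i/2+o(\gamma_i)<0.\qquad\square$$

For (Q3) we adapt the classical example $-\sqrt t$ of a convex function with no subgradient at $0$, choosing its growth to suit $F$.

**Lemma 4.2.** *If* (Q3) *fails, there is a continuous concave function $\theta:C\to[0,1]$ with $\theta(0)=0$ such that*

$$\lim_{t\downarrow0}\theta(tp)/t=+\infty\ \text{ for all }p\in\operatorname{ri}C,\qquad\theta(F(x))=o(\|x\|)\ \text{ as }x\to0\text{ in }X.$$

**Proof.** Here $V\ne\emptyset$. Also $\rho(F(x))=o(\|x\|)$ on $X$, since otherwise (Q3) would hold with $t_i=\|x_i\|$ along some sequence. Choose $r_i\in(0,1]$ such that $\rho(F(x))\le2^{-i}\|x\|$ on $X\cap r_i\mathbb B$, and put

$$\theta(z):=\sum_{i\ge1}\min\{\rho(z),2^{-i}r_i\}.$$

The terms are concave and continuous, and the series converges uniformly on $C$. For each $j$ we have $\theta(tp)\ge jt\rho(p)$ when $t$ is small, which gives the first limit.

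For $x\in X$, the $i$th term of $\theta(F(x))$ is at most $2^{-i}\|x\|$, whether or not $\|x\|\le r_i$. Thus $\theta(F(x))\le j\rho(F(x))+2^{-j}\|x\|$ for every $j$, which gives the second assertion. □

**Proposition 4.3.** *If* (Q3) *fails, there is an admissible pair which is not reducible, in which $\varphi$ is $C^1$ with $\nabla\varphi(0)=0$, and $h$ is finite and continuous on $C$.*

**Proof.** Let $h:=-\theta$ on $C$ and $h:=+\infty$ elsewhere. Then $h_\alpha(0)<0$ for every $\alpha$, so no pair $(\varphi,h)$ is reducible.

The function $\omega(r):=\sup\{\theta(F(x)):x\in X\cap r\mathbb B\}$ is nondecreasing and $o(r)$ as $r\downarrow 0$. Let $\chi$ be a smooth probability density supported in $[1,2]$, and put

$$\zeta(r):=\int\omega(tr)\chi(t)\,dt.$$

Then $\omega(r)\le\zeta(r)\le\omega(2r)$. The substitution $t'=tr$ shows that $\zeta$ is smooth for $r>0$, with $\zeta'(r)=O(\omega(2r)/r)\to0$. Hence $\varphi(x):=\zeta(\|x\|)$ is $C^1$, $\nabla\varphi(0)=0$, and $f\ge0$. □

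Propositions 4.1–4.3 complete the proof of Theorem 2.1. The first two apply to part (1) because $h\ge0$ implies $0\in\partial h(0)$.

## 5. A comparison with the basic constraint qualification

In this section $F$ is $C^1$ and $A:=F'(0)$. Let $P$ be the orthogonal projection onto $Y:=\operatorname{Ran}A+L$. The constraint $F(x)\in C$ splits into $PF(x)\in C$ and the equations

$$R(x):=(I-P)F(x)=0,$$

whose derivative at $0$ vanishes. Consider the conditions

$$\operatorname{Ran}A\cap\operatorname{ri}T\ne\emptyset, \tag{5.1}$$

$$PF(x)\in C\ \Longrightarrow\ R(x)=0\qquad\text{for all }x\text{ near }0. \tag{5.2}$$

Condition (5.2) says that these equations are redundant.

Condition (5.1) is the basic constraint qualification for $PF:\mathbb R^n\to Y$. To see this, assume (5.1) and let $v\in N\cap Y$ satisfy $A^{\mathrm T}v=0$. Then $v$ is orthogonal to a point of $\operatorname{ri}T$, hence to $L$, hence to $Y$, so $v=0$. Conversely, if (5.1) fails, separating $\operatorname{Ran}A$ from $T$ in $Y$ produces a nonzero such $v$.

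Lu [9] showed that the constant rank qualification of nonlinear programming becomes the Mangasarian–Fromovitz qualification after a local rewriting of the constraints. In the present setting, a rewriting of this kind is the only way to dispense with the basic constraint qualification.

**Theorem 5.1.** *Let $F$ be $C^1$. Every admissible pair is reducible if and only if* (5.1) *and* (5.2) *hold. If $Y=\mathbb R^m$, in particular if $C$ has interior points, this is equivalent to the basic constraint qualification.*

**Proof.** If every admissible pair is reducible, then (Q1) and (Q3) hold. The latter gives (5.1). The map $R$ vanishes on $X$ and has Lipschitz constant $1/(2\kappa)$ near $0$. Let $x$ be small with $PF(x)\in C$, and let $\hat x$ be a nearest point of $X$. Then

$$\|x-\hat x\|\le\kappa\|R(x)\|=\kappa\|R(x)-R(\hat x)\|\le\tfrac12\|x-\hat x\|.$$

Thus $x\in X$, which proves (5.2).

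Conversely, (5.2) gives $h\circ F=h\circ PF$ near $0$ for every $h\in\mathcal H$. For an admissible pair, (5.1) and [4, Theorem 3.1] then give $\varphi+h_\alpha\circ PF\ge0$ near $0$ for small $\alpha$. Finally, $h_\alpha(z)\ge h_\alpha(Pz)$ because $\operatorname{dom}h\subset Y$. □

A *multiplier* for $(\varphi,h)$ is a vector $y\in\partial h(0)$ with $-A^{\mathrm T}y\in\partial\varphi(0)$. Put

$$\Gamma:=\{d:Ad\in\operatorname{ri}T\},$$

and let $T_X$ be the set of limits of sequences $x_i/t_i$ with $x_i\in X$ and $t_i\downarrow0$.

**Theorem 5.2.** *Let $F$ be $C^1$. Every admissible pair has a multiplier if and only if*

$$\emptyset\ne\Gamma\subset T_X. \tag{5.3}$$

*If* (5.3) *fails, there is a counterexample with $\varphi$ convex. If in addition $\operatorname{Ran}A\cap T\ne\{0\}$, one can also take $h\ge0$.*

**Proof.** Assume (5.3). By Lemma 3.3, the convex function $d\mapsto\varphi^\circ(0;d)+h(Ad)$ is nonnegative on $A^{-1}(\operatorname{ri}C)$. This set is nonempty and is the relative interior of its domain [12, Theorem 6.7]. The function is therefore minimized at $0$, and the sum and chain rules [12, Theorems 23.8 and 23.9] give a multiplier.

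For the converse we use the following observation. If $\varphi$ is sublinear, $\partial h(0)\subset N$, and $\varphi(d)<0$ for some $d$ with $Ad\in T$, then there is no multiplier. Indeed, a multiplier $y$ would satisfy $0\le-\langle y,Ad\rangle\le\varphi(d)$.

Suppose that a unit vector $d$ lies in $\Gamma\setminus T_X$. Then $\langle d,x\rangle\le\lambda\|x\|$ on $X$ near $0$ for some $\lambda\in(0,1)$. The pair $\varphi(x)=\lambda\|x\|-\langle d,x\rangle$, $h=\psi(\cdot\mid C)$ is admissible, and the observation applies.

Suppose next that $\Gamma=\emptyset$. Then (Q3) fails; take $\theta$ from Lemma 4.2. The pair $\varphi=\|\cdot\|$, $h=-\theta$ on $C$ is admissible and has $\partial h(0)=\emptyset$. If there is a unit vector $d$ with $w:=Ad\in T\setminus\{0\}$, take instead

$$\varphi(x):=\tfrac12\|w\|\,\|x\|-\frac{\langle w,Ax\rangle}{\|w\|},\qquad h(z):=(\|z\|-\theta(z))_+\ \text{ on }C.$$

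In both cases $h=+\infty$ off $C$. The second pair is admissible because $h(F(x))\ge\|Ax\|-o(\|x\|)$. For each $p\in\operatorname{ri}C$ we have $h(tp)=0$ for small $t>0$, so $\partial h(0)\subset N$. Since $\varphi(d)=-\|w\|/2$, the observation applies again. □

**Corollary 5.1.** *Suppose that $F$ is real analytic, or that $F$ is $C^1$ and $Y=\mathbb R^m$. Then the following are equivalent:*

(1) *every admissible pair is reducible;*

(2) *every admissible pair has a multiplier;*

(3) *conditions* (5.1) *and* (5.2) *hold.*

*If $\operatorname{Ran}A\cap T\ne\{0\}$, the equivalence persists when* (1) *and* (2) *are restricted to $h\ge0$.*

**Proof.** Theorem 5.1 shows that (3) implies (1). For a reducible pair, Clarke's calculus [5] gives $0\in\partial\varphi(0)+A^{\mathrm T}\partial h_\alpha(0)$, and $\partial h_\alpha(0)\subset\partial h(0)$. Thus (1) implies (2). By Theorem 5.2, it remains to deduce (5.2) from (5.3), and this is trivial if $Y=\mathbb R^m$.

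Let $F$ be analytic. Since $\operatorname{Ran}A+L=Y$, the set $\{x:PF(x)\in L\}$ is an analytic manifold near $0$. It contains $X$ and has an analytic parametrization $\xi(d)=d+O(\|d\|^2)$ over the subspace $A^{-1}L$. Suppose that $R\circ\xi$ is not identically zero. Because $R$ vanishes on $X$, the lowest order homogeneous term of $R\circ\xi$ vanishes on $T_X$. But $T_X$ contains $\Gamma$, a nonempty open subset of $A^{-1}L$, which is a contradiction. □

**Remark.** When $\varphi$ is convex, (1.1) is the composition of the convex function $(x,z)\mapsto\varphi(x)+h(z)$ with the map $x\mapsto(x,F(x))$, which is as smooth as $F$. The second-order necessary conditions in [4, Theorems 4.2(1) and 6.2] include the existence of a multiplier. In the setting of Corollary 5.1, they therefore cannot hold for all such compositions unless (5.1) and (5.2) do.

## 6. The subregularity hypotheses

We now return to locally Lipschitz $F$. The epigraphical condition of Ioffe and Outrata [8] asks that, for some $\kappa'$ and all $(x,t)$ near $0$,

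$$\operatorname{dist}((x,t)\mid\operatorname{epi}(h\circ F))\le\kappa'\operatorname{dist}((F(x),t)\mid\operatorname{epi}h). \tag{6.1}$$

For functions that are subdifferentiable at $0$, (Q2) is exactly what must be added to (Q1) to guarantee it.

**Theorem 6.1.** *Condition* (6.1) *holds for every $h\in\mathcal H$ with $\partial h(0)\ne\emptyset$ if and only if* (Q1) *and* (Q2) *hold.*

**Proof.** Assume (Q1) and (Q2), and take $c,\delta,D$ from Lemma 3.2. Let $\bar y\in\partial h(0)$, $\tilde h:=h-\langle\bar y,\cdot\rangle$ and $k:=c(1+\max_D\tilde h)$. Given $x\in\delta\mathbb B$ and $t\in\mathbb R$, let $(u,\tau)$ be the point of $\operatorname{epi}h$ nearest to $(F(x),t)$, at distance $r$. Since $\tau\ge\langle\bar y,u\rangle$, the function

$$g:=(\tilde h-\tau+\langle\bar y,u\rangle)_+$$

belongs to $\mathcal H$, with $0\le g\le\tilde h$ and $g(u)=0$. Lemma 3.2, with $K=1$, gives $x'$ such that $g(F(x'))+\|x'-x\|\le kr$. Consequently

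$$h(F(x'))\le\tau+\langle\bar y,F(x')-u\rangle+kr\le t+\big(1+k+\|\bar y\|(1+\Lambda k)\big)r,$$

which proves (6.1).

For the converse, by Theorem 2.1(1) it suffices to show that (6.1) makes an admissible pair with $\bar y\in\partial h(0)$ reducible. This is the standard exact penalty argument. Let $\ell$ be a local Lipschitz constant for $\varphi$, and fix $\alpha^{-1}>\max\{\|\bar y\|,(\ell+1)\kappa'\}$. The infimum defining $h_\alpha(F(x))$ is attained at some $u$, and $(u,h(u))\to0$ as $x\to0$. By (6.1), some $(x',t')\in\operatorname{epi}(h\circ F)$ lies within $\kappa'\|F(x)-u\|$ of $(x,h(u))$. Hence $f_\alpha(x)\ge\varphi(x')+t'\ge0$ for small $x$. □

Finally we fix $h$ and let $F$ vary. The Lipschitz assumption used in [10, 11] then turns out to be necessary for the reduction.

**Theorem 6.2.** *For $h\in\mathcal H$ the following are equivalent:*

(1) *$h$ is Lipschitz near $0$ relative to its domain;*

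(2) *for every $n$ and every locally Lipschitz $F:\mathbb R^n\to\mathbb R^m$ with $F(0)=0$ that satisfies* (Q1), *every admissible pair $(\varphi,h)$ is reducible.*

*If* (1) *fails, there is a counterexample with $n=1$ and with $F$ and $\varphi$ of class $C^\infty$.*

**Proof.** Let (1) hold with constant $k>0$. By lower semicontinuity, $\operatorname{dom}h$ agrees with $C$ near $0$. Each $z\in C$ near $0$ is a local, hence global, minimizer of $h+k\|\cdot-z\|$, so $h_{1/k}(z)=h(z)$. Lemma 3.1, with $K$ a Lipschitz constant for $\varphi$, gives (2).

Suppose that (1) fails. If $\partial h(0)=\emptyset$, then $h_\alpha(0)<0$ for all $\alpha$, and we take $F\equiv0$ and $\varphi\equiv0$.

Otherwise let $\bar y\in\partial h(0)$. For each integer $i>\|\bar y\|$, the function $h_{1/i}$ is Lipschitz and vanishes at $0$. Since (1) fails, there are points $z\in\operatorname{dom}h$ arbitrarily near $0$ with $h(z)>h_{1/i}(z)$. The difference $h-h_{1/i}$ is continuous on the segment $[0,z]$ and vanishes at $0$, so it takes arbitrarily small positive values there. We can therefore choose $z_i$ with

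$$h_{1/i}(z_i)<h(z_i),\qquad\|z_i\|+|h(z_i)|\le2^{-i^2}.$$

Let $\chi,\chi_1:\mathbb R\to[0,1]$ be smooth and supported in $(1,2)$, with $\chi_1(\frac32)=1$ and $\chi=1$ on the support of $\chi_1$. Put

$$F(x):=\sum_i\chi(2^ix)z_i,\qquad\varphi(x):=-\langle\bar y,F(x)\rangle-\sum_i\big(h(z_i)-\langle\bar y,z_i\rangle\big)\chi_1(2^ix).$$

Both series converge uniformly together with all their derivatives. Since $F(\mathbb R)\subset\operatorname{dom}h$, condition (Q1) holds. Moreover $f\ge0$, with equality at $x_i:=\frac32\,2^{-i}$, where $F(x_i)=z_i$. For $i\ge\alpha^{-1}$ we have $h_\alpha(z_i)<h(z_i)$, and so $f_\alpha(x_i)<0$. □

## 7. Final comment

As with the theorem of Gould and Tolle, the word "weakest" refers to a class of objectives. Theorem 2.1 gives the same answer for every class between the $C^1$ and the locally Lipschitz functions $\varphi$.

The answer changes if $\varphi$ must be $C^2$. Take $F(x)=-x^2$ and $C=\mathbb R_-$, for which only (Q3) fails. If $(\varphi,h)$ is admissible and $\varphi$ is $C^2$, then

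$$2h(-x^2)\ge-\varphi(x)-\varphi(-x)\ge-bx^2$$

near $0$ for some $b$. Hence $\partial h(0)\ne\emptyset$, and the pair is reducible by Theorem 2.1(1). We have not determined the weakest qualification for this smaller class of objectives.
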